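# A Coupling Proof of the Greedy Guarantee for Finding Maximally-valued Exemplars

Claude

*Autonomous unpublished manuscript*

Motivated by a search for short peptides, Wang, Yang and Frazier showed that a greedily chosen batch of experiments attains a fraction $1-1/e$ of the best probability of improvement, and likewise of the best expected improvement. We give a self-contained proof that uses no submodularity, no bound on the gap to the optimum at intermediate steps, and no recurrence. It compares the greedy list with a randomly overwritten copy of itself. The sharp factor $1-(1-1/K)^K$ appears directly, as the probability that $K$ random draws from an optimal batch include its best element.

## 1. Introduction

When experiments run in parallel, a whole batch must be chosen before any outcome is seen, and a common approach is to build it greedily. Wang, Yang and Frazier (Theorem 1) justify this for two measures of improvement. They verify that each is monotone and submodular, and then invoke the theorem of Nemhauser et al. (1978). Wilson et al. (2018) shorten the verification by writing such measures as expected maxima. For sums of maxima, the greedy bound goes back to Cornuéjols et al. (1977). Young (1995, 2000) analyzes greedy covering and location algorithms by sampling from an optimal solution. These analyses all rest on tracking the algorithm's progress step by step, through a recurrence or a potential function, as does recent work (Fahrbach et al. 2026, Lemma 4.2).

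In this paper we replace that tracking by a single coupling. We take the expected-maximum form from Wilson et al. and the sampling idea from Young. What we add, and have not seen elsewhere, is to write the samples backwards over the greedy list and stop at the best element. The stopping rule looks at the unknown labels, yet each entry of the resulting list is independent of them.

## 2. Problem Formulation

We recall the application of Wang, Yang and Frazier, and then their general problem.

### 2.1. Motivating application

A laboratory can test $K$ peptides from a large library. The length of each peptide is known, but its activity is not. The aim is to find an active peptide shorter than any found so far.

### 2.2. General problem statement

Let $E$ be a finite set and let $1\le K\le |E|$. Each $x\in E$ has a known real cost $f(x)$ and a random label $y(x)\in\{0,1\}$. The label vector $y$ may have any joint distribution. For $S\subseteq E$, put

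$$f^*(S)=\min\{f(x):x\in S,\ y(x)=1\},\qquad \min\emptyset=\infty .$$

Given a real target $b$, the problem is to maximize $g(S)$ subject to $|S|\le K$, where $g$ is either

$$\mathrm P^*(S)=\mathbb P(f^*(S)<b)\qquad\text{or}\qquad \mathrm{EI}(S)=\mathbb E[(b-f^*(S))^+].$$

Write $g(S)=\mathbb E[u(S)]$, where $u(S)$ is $\mathbf 1\{f^*(S)<b\}$ or $(b-f^*(S))^+$ respectively. In both cases $u(S)$ is a nonnegative, nonincreasing function of the minimum $f^*(S)$. So a batch is worth exactly as much as its best element:

$$u(\emptyset)=0,\qquad u(S)=\max_{x\in S}u(\{x\})\ge 0\quad\text{for }S\neq\emptyset. \tag{1}$$

We use nothing else about the two objectives.

## 3. Optimization Algorithm

Let $S_0=\emptyset$. For $t=1,\dots,K$, the greedy algorithm picks $x_t\in E\setminus S_{t-1}$ to maximize $g(S_{t-1}\cup\{x_t\})$, with ties broken arbitrarily, and sets $S_t=S_{t-1}\cup\{x_t\}$. No label is observed along the way, so $x_1,\dots,x_K$ is a fixed list.

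Define the realized gain of $x$ at step $t$ by

$$\Delta_t(x)=u(S_{t-1}\cup\{x\})-u(S_{t-1}).$$

It is nonnegative by (1), and it is zero for $x\in S_{t-1}$. The greedy rule therefore gives

$$\mathbb E[\Delta_t(x)]\le \mathbb E[\Delta_t(x_t)]\qquad\text{for every }x\in E. \tag{2}$$

### 3.1. Lower bound of greedy algorithm

Write $q=1-1/K$, with the convention $q^0=1$.

**THEOREM 1.** *For $g=\mathrm P^*$ and for $g=\mathrm{EI}$,*

$$g(S_K)\ \ge\ (1-q^K)\max_{|S|\le K}g(S)\ \ge\ (1-1/e)\max_{|S|\le K}g(S).$$

Let $O$ be an optimal batch. By (1), we may take $|O|=K$, and for each value of $y$ we may fix a *winner* $w\in O$ with $u(\{w\})=u(O)$. The proof uses one construction.

> Overwrite the list $(x_1,\dots,x_K)$ from right to left with uniform draws from $O$, independent of each other and of $y$. Stop as soon as you have written the winner, or have run out of positions. Call the resulting list $(Z_1,\dots,Z_K)$.

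The sets $S_t$ and the gains $\Delta_t$ still refer to the original list. Lemma 1 implies that the new list cannot beat the greedy one on average. Lemma 2 says that it collects a fraction $1-q^K$ of the optimum.

**LEMMA 1.** *For each $t$, the entry $Z_t$ is independent of $y$.*

**LEMMA 2.** $\ \mathbb E\big[\sum_{t}\Delta_t(Z_t)\,\big|\,y\big]\ge(1-q^K)\,u(O)$.

*Proof of Theorem 1.* By Lemma 1, $\mathbb E[\Delta_t(Z_t)]$ is a weighted average of the numbers $\mathbb E[\Delta_t(x)]$, $x\in E$. Hence (2) and Lemma 2 give

$$g(S_K)=\sum_{t=1}^K\mathbb E[\Delta_t(x_t)]\ \ge\ \sum_{t=1}^K\mathbb E[\Delta_t(Z_t)]\ \ge\ (1-q^K)\,g(O).$$

Finally, $q^K\le 1/e$ because $q\le e^{-1/K}$. □

*Proof of Lemma 1.* Given $y$, each draw misses the winner with probability $q$. So position $t$ is reached with probability $q^{K-t}$, and it then receives a uniform element of $O$. Otherwise it keeps $x_t$. This conditional distribution does not depend on $y$. □

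*Proof of Lemma 2.* Given $y$, the winner is drawn with probability $1-q^K$. If it is written at position $s$, the new list begins $x_1,\dots,x_{s-1},w$. The first $s$ terms of the sum then add up to $u(S_{s-1}\cup\{w\})\ge u(\{w\})=u(O)$. Every term is nonnegative, whether or not the winner is drawn. □

## 4. Performance and Validation

### 4.1. Sharpness

The factor $1-q^K$ is known to be sharp for general submodular functions (Nemhauser et al. 1978). The coupling loses nothing for the present objectives either.

**PROPOSITION 1.** *For every $K$ and both objectives, there is an instance in which the optimum is $1$ and some greedy run has value $1-q^K$.*

*Proof of Proposition 1.* Take $f\equiv0$ and $b=1$, so that both objectives equal the probability that the batch contains a positive label. Let $E$ be the disjoint union of two sets $O$ and $A$ of size $K$. Exactly one element of $O$, chosen uniformly, is positive, so $g(O)=1$. Each element of $A$ is positive with probability $1/K$, independently of all other labels.

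After $t-1$ choices from $A$, every remaining element has expected gain $q^{t-1}/K$. The greedy algorithm may therefore select all of $A$, and $g(A)=1-q^K$. □

### 4.2. Comparison with earlier proofs

Written out in full, the proofs of Wang, Yang and Frazier and of Wilson et al. have three stages:

1. Show that $g$ is monotone and submodular.
2. Add the elements of $O$ to $S_{t-1}$ one at a time to derive the gap inequality $g(O)-g(S_{t-1})\le K\,[g(S_t)-g(S_{t-1})]$.
3. Rearrange this into a recurrence for the gap and solve it by induction.

The shortest earlier route we know skips the first stage. It obtains the gap inequality from $u(O)\le u(S_{t-1})+\sum_{x\in O}\Delta_t(x)$. This is essentially the bound of Cornuéjols et al., and for $\mathrm P^*$ it is the textbook argument for maximum coverage. It still needs the gap inequality and the induction. Young's analysis of random reassignment (2000, Section 6) also proceeds by a recurrence.

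Section 3.1 needs none of the three stages. The optimal value enters once, through $u(\{w\})=u(O)$, and the only quantity computed is the probability that independent draws miss one given element.

Against the shortest earlier route, the simplification is one of structure rather than length, since both arguments take only a few lines. The two are also related: the probabilities $q^{K-t}$ in Lemma 1 are the weights one would find by unrolling the recurrence. Here the stopping rule supplies them with no algebra. Our argument relies on the existence of a winner, so it does not reprove the theorem of Nemhauser et al. for all submodular functions.

## 5. Conclusion

We proved the greedy guarantee for probability of improvement and expected improvement together, for arbitrarily dependent labels and with the sharp factor for every batch size. At each position, the greedy choice gains at least as much in expectation as the entry of the overwritten list. With probability at least $1-1/e$, that list collects the full value of the optimal batch.

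## References

Cornuéjols, G., Fisher, M. L., and Nemhauser, G. L. (1977). Location of bank accounts to optimize float: An analytic study of exact and approximate algorithms. *Management Science*, 23(8):789–810.

Fahrbach, M., Liaee, M., and Zadimoghaddam, M. (2026). Accelerated relax-and-round for concave coverage problems. arXiv:2605.06900.

Nemhauser, G. L., Wolsey, L. A., and Fisher, M. L. (1978). An analysis of approximations for maximizing submodular set functions—I. *Mathematical Programming*, 14:265–294.

Wang, J., Yang, P., and Frazier, P. I. (undated). Bayesian active learning for finding maximally-valued exemplars. Manuscript, Cornell University.

Wilson, J. T., Hutter, F., and Deisenroth, M. P. (2018). Maximizing acquisition functions for Bayesian optimization. *Advances in Neural Information Processing Systems 31*. arXiv:1805.10196.

Young, N. E. (1995). Randomized rounding without solving the linear program. *Proceedings of the Sixth ACM-SIAM Symposium on Discrete Algorithms*. arXiv:cs/0205036.

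Young, N. E. (2000). K-medians, facility location, and the Chernoff-Wald bound. *Proceedings of the Eleventh ACM-SIAM Symposium on Discrete Algorithms*. arXiv:cs/0205047.
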